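# On Sets for Which the Metric Qualification Condition Never Fails

Claude

*Autonomous unpublished manuscript*

**Abstract** By the theorems of Hoffman and Robinson, finite unions of convex polyhedra satisfy the metric qualification conditions of subdifferential calculus automatically. We study the converse, with no assumption of convexity, smoothness or definability. Suppose that every system of linear equations in finitely many points of a compact set $A\subset\mathbb R^n$ is calm. We prove that, near each point of a dense open subset, $A$ is the product of a linear subspace and a set of Assouad dimension zero, and that only finitely many subspaces occur. In particular, the topological, Hausdorff and Assouad dimensions of $A$ coincide. The zero-dimensional factor can be uncountable. The graph of a semismooth mapping has the same calmness property if and only if the mapping is locally piecewise affine. The proofs rest on a criterion of Sard type: all linear systems over a compact set are calm for generic right-hand sides if and only if, for each of them, the standard qualification condition fails only on a set of right-hand sides of codimension at least one.

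**Keywords** Qualification conditions · Calmness · Error bounds · Polyhedral multifunctions · Sard theorem · Assouad dimension

**Mathematics Subject Classifications (2020)** Primary 49J52 · 49J53 · Secondary 28A78 · 90C31

## 1 Introduction

The exact rules of the calculus of limiting normals require qualification conditions. Ioffe and Outrata [15] showed that the standard conditions, which amount to metric regularity, can be replaced in the basic rules by calmness or by metric estimates. The model case is the inclusion
$$N(C_1\cap\dots\cap C_p,\bar x)\subset N(C_1,\bar x)+\dots+N(C_p,\bar x).$$
It holds for closed sets under the *metric qualification condition*
$$\operatorname{dist}(x,C_1\cap\dots\cap C_p)\leqslant\gamma\sum_i\operatorname{dist}(x,C_i)\quad\text{for all } x \text{ near }\bar x. \tag{1.1}$$
One of their main reasons for preferring (1.1) is that it needs no verification for *semilinear* sets, that is, finite unions of convex polyhedra. This follows from the theorems of Hoffman [13] and Robinson [19].

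Much has since been learned about using such conditions and checking them for a given system [2, 3]. Here we ask the converse question: what must a set look like if the condition never needs checking?

**Definition** A nonempty closed set $A\subset\mathbb R^n$ is a *Hoffman set* if for every $k$, every linear $T:(\mathbb R^n)^k\to\mathbb R^m$ and every $\bar x\in A^k$ there is a $\gamma$ such that, with $b=T\bar x$,
$$\operatorname{dist}(x,A^k\cap T^{-1}(b))\leqslant\gamma\|Tx-b\| \tag{1.2}$$
for all $x\in A^k$ near $\bar x$.

In other words, each mapping $b\mapsto A^k\cap T^{-1}(b)$ is calm at every point of its graph. Equivalently, $A^k$ and an arbitrary affine subspace satisfy (1.1) at each common point. This is the least one can ask if $A$ is to be used freely in the calculus. It is also enough: (1.1) then holds for all compact sets built from bounded pieces of $A$ and polytopes by products, intersections, unions and affine images (Proposition 3.1).

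Our main result, Theorem 3.2, concerns an arbitrary compact Hoffman set. Near each point of a dense open subset, such a set has the form
$$V+K,$$
where $V$ belongs to a *finite* list of subspaces and $K\subset V^\perp$ has Assouad dimension zero. The remaining points form a set of smaller dimension. Thus the metric qualification condition excludes both fractional dimension and curved lower-dimensional parts. For semismooth mappings we obtain an exact converse of Robinson's theorem: the graph is a Hoffman set if and only if the mapping is locally piecewise affine (Theorem 3.10).

Examples delimit these conclusions. The factor $K$ can be a Cantor set, semismoothness cannot be omitted, and the structure theorem fails if only rational systems are tested. For general sets the structure is necessary but not sufficient. Already for sequences on the line an additional arithmetic condition appears, and we do not claim a classification of all Hoffman sets.

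Earlier results in this direction assume structure from the start. For convex sets, Klee [16] characterized polyhedrality by closedness properties of associated cones and projections. Behling and Iusem [1] showed that calmness of a smooth equation forces constant rank along its solution set. For tame mappings, Ioffe [14] proved a Sard theorem which makes the standard qualification conditions generic; see also [5]. In Theorem 2.1 the codimension one conclusion of the tame theory is derived from calmness alone.

The closest analogues of our statement on dimensions belong to model theory. Fornasiero, Hieronymi and Walsberg [9] and Hieronymi and Miller [12] proved coincidence of dimensions in structures that do not define all compact sets. Their families are closed under complements and their hypothesis concerns definability, so their theorems do not apply here. From these papers and from Edgar and Miller [8] we borrow the use of projections of Cartesian powers and of sets of quotients. Lemma 3.3 is a simple instance of the principle that uniformly non-flat sets have excess dimension, cf. David [7].

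Section 2 contains the Sard-type criterion and two consequences. Section 3 treats operations, sets and mappings in turn.

We use the following notation. $N(C,x)$ is the limiting normal cone and $B(x,r)$ is a closed ball. For a subspace $V$, $\pi_V$ is the orthogonal projection *along* $V$, onto $V^\perp$. Hausdorff, upper box and Assouad dimensions are denoted by $\dim_H\leqslant\dim_B\leqslant\dim_A$. Recall that $\dim_AK$ is the infimum of those $s$ for which there is a $c$ such that every set $K\cap B(x,R)$ can be covered by $c(R/r)^s$ balls of radius $r$, whenever $0<r<R$.

Let $X$ be closed and let $T$ be continuously differentiable near $x\in X$. The point $x$ is *critical* for $T$ on $X$ if $\nabla T(x)^*\lambda\in N(X,x)$ for some $\lambda\ne0$, and *regular* otherwise. Regularity is the standard qualification condition [15, (3.9)] for the system $x\in X$, $T(x)=b$. For compact $X$ and linear $T$, the compact set of critical values is denoted by $\Sigma(X,T)$. Every point is regular for the mapping into $\mathbb R^0$.

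We shall use four known facts.

**(K1)** A point $x$ is regular if and only if there is a $\gamma$ with $\operatorname{dist}(u,X\cap T^{-1}(b))\leqslant\gamma\|T(u)-b\|$ for all $u\in X$ near $x$ and all $b$ near $T(x)$. This is the Mordukhovich criterion [20, Theorem 9.43].

**(K2)** Let $E$ be a Borel set. For almost every orthogonal projection $\pi$ of rank $q$ one has $\dim_H\pi(E)=\min\{q,\dim_HE\}$. If $\dim_HE>q$, then almost every $\pi(E)$ has positive $q$-dimensional measure [17, Chapter 9].

**(K3)** For compact sets, $\dim_HE+\dim_HF\leqslant\dim_H(E\times F)\leqslant\dim_HE+\dim_BF$. Both $\dim_B$ and $\dim_A$ are subadditive on products and stable under finite unions [10, 17].

**(K4)** For every nonempty compact $K\subset\mathbb R$ there are similarities $S_j$ and a compact set $Y$ with $\dim_HY=\dim_AK$ such that $\operatorname{dist}(y,S_j(K))\to0$ for all $y\in Y$. This goes back to Furstenberg [11]; see [10, Section 5.1].

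## 2 A Criterion for Generic Calmness

Let $A$ be compact. Call $b$ a *calm value* of $T$ on $A^k$ if (1.2) holds near every $\bar x\in A^k\cap T^{-1}(b)$. If this fiber is nonempty, (1.2) then holds with one constant on all of $A^k$. Indeed, finitely many neighborhoods cover the fiber, and outside them $\|Tx-b\|$ is bounded away from zero. We use this global form without further comment.

**Theorem 2.1** *Let $A\subset\mathbb R^n$ be nonempty and compact. Consider the following properties, each required for all $k,m\geqslant1$ and all linear $T:(\mathbb R^n)^k\to\mathbb R^m$:*

(a) *the calm values of $T$ on $A^k$ form a residual subset of $\mathbb R^m$;*

(b) *$\Sigma(A^k,T)$ is nowhere dense;*

(c) *$\Sigma(A^k,T)$ has Lebesgue measure zero;*

(d) *$\dim_H\Sigma(A^k,T)\leqslant m-1$.*

*These properties are equivalent. In particular, every compact Hoffman set has them.*

*Proof* Write $X=A^k$. By (K1), every value outside $\Sigma(X,T)$ is calm. Hence (d) implies (a).

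Assume (a), and suppose that $\Sigma(X,T)$ contains a closed ball $D$. For $\gamma\in\mathbb N$ set
$$F_\gamma=\{b\in D:\ \operatorname{dist}(x,X\cap T^{-1}(b))\leqslant\gamma\|Tx-b\|\ \text{ for all }x\in X\}.$$
These sets are closed because $X$ is compact, and their union is residual in $D$. By Baire's theorem one of them has an interior point. By (K1) that point is not a critical value, a contradiction. This proves (b).

The other two implications use a common construction. The set $\Sigma(X,T)$ is the union of the $2m$ compact sets
$$E=\{Tx:\ x\in X,\ T^*\lambda\in N(X,x)\text{ for some }\lambda\text{ with }\|\lambda\|_\infty=\langle\lambda,e\rangle=1\},$$
where $e$ runs over the coordinate vectors and their negatives. Fix one of them. For $p\geqslant2$ put
$$W_0=\Big\{(t_1e,\dots,t_pe):\ \sum_i t_i=0\Big\}\subset(\mathbb R^m)^p,\qquad T_p=T\times\dots\times T.$$
We claim that for every $(p-1)$-dimensional subspace $W$ sufficiently close to $W_0$,
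$$\pi_W(E^p)\subset\Sigma(X^p,\pi_W\circ T_p), \tag{2.1}$$
where the target space is $W^\perp$.

There is a $c>0$ such that $\min_it_i\leqslant-c$ for each unit vector of $W_0$. Consequently, if $W$ is close to $W_0$, then
$$\min_i\langle\lambda_i,w_i\rangle<0\quad\text{for all } w\in W\setminus\{0\},$$
whenever $\|\lambda_i\|_\infty=\langle\lambda_i,e\rangle=1$ for all $i$. The required closeness does not depend on the $\lambda_i$.

Take $Tx_1,\dots,Tx_p\in E$, with multipliers $\lambda_i$ as in the definition of $E$. By Gordan's theorem there are $s_i\geqslant0$, not all zero, such that $\mu=(s_1\lambda_1,\dots,s_p\lambda_p)\in W^\perp$. Then $\mu\neq0$ and
$$(\pi_W\circ T_p)^*\mu=(s_iT^*\lambda_i)_i\in\prod_iN(X,x_i)=N(X^p,(x_i)_i).$$
This proves (2.1).

Now assume (b), and suppose that $E$ has positive measure. Take $p=m+1$. Choose $W$ close to $W_0$ so that each coordinate mapping $w\mapsto w_i$ is an isomorphism of $W$ onto $\mathbb R^m$. Such subspaces form a dense open set. The function
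$$\Phi(z)=\int_W\prod_{i=1}^p\mathbf 1_E(z_i+w_i)\,dw,\qquad z\in W^\perp,$$
is continuous, since $|\Phi(z)-\Phi(z')|$ is at most a constant times
$$\sum_i\|\mathbf 1_E(z_i+\cdot)-\mathbf 1_E(z_i'+\cdot)\|_{L^1(\mathbb R^m)}.$$
Its integral over $W^\perp$ is the measure of $E^p$, which is positive. Hence $\{\Phi>0\}$ is a nonempty open subset of $W^\perp$ contained in $\pi_W(E^p)$. By (2.1) this contradicts (b). Thus (c) holds.

Finally assume (c), and suppose that $s=\dim_HE>m-1$. Choose $p$ so large that
$$ps>p(m-1)+1=\dim W_0^\perp.$$
By (K3) and (K2), $\pi_W(E^p)$ has positive measure for almost every $W$, and hence for some $W$ satisfying (2.1). This contradicts (c) and proves (d). □

**Proposition 2.2** *Let $A$ have the properties of Theorem 2.1, and let $U$ be a nonempty relatively open subset of $A$. Then $d=\dim_HU$ is an integer, and $U$ contains a regular point on $A$ of some linear $T:\mathbb R^n\to\mathbb R^d$.*

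*Proof* Let $d$ be the least integer with $d\geqslant\dim_HU$. The case $d=0$ is trivial. Otherwise (K2) gives a linear $T:\mathbb R^n\to\mathbb R^d$ with $\dim_HT(U)>d-1$. By Theorem 2.1(d), some point of $U$ is regular. By (K1), $T(U)$ has nonempty interior, so $\dim_HU=d$. □

For values that are critical from both sides there is a much stronger conclusion. To obtain it we vary a coefficient of the equation instead of its right-hand side.

**Proposition 2.3** *Let $A$ be a compact Hoffman set and let $v\ne0$. If the compact set*
$$K=\{\langle v,x\rangle:\ x\in A,\ \mathbb Rv\subset N(A,x)\}$$
*is nonempty, then $\dim_AK=0$.*

*Proof* Suppose not, and take $Y$ from (K4). For large $p$ we have $\dim_HY^p>1$, so some linear functional maps $Y^p$ onto a set of positive measure. By Steinhaus' theorem the difference set of this image contains an interval. Thus there are $c_1,\dots,c_q$ with $\sum c_i=0$ such that $c_1Y+\dots+c_qY$ contains an interval. Consider the quotient
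$$\frac{c_1a_1+\dots+c_qa_q}{a_{q+1}-a_{q+2}},\qquad a_{q+1}\ne a_{q+2}. \tag{2.2}$$
Its values on $Y^{q+2}$ cover a nondegenerate compact interval $I$. It is unchanged when one similarity is applied to all the $a_i$. Hence the closure of its values on $K^{q+2}$ contains $I$.

On $X=A^{q+2}$ define
$$\ell_1(x)=\sum_{i=1}^qc_i\langle v,x_i\rangle,\qquad\ell_2(x)=\langle v,x_{q+1}-x_{q+2}\rangle,$$
and let $X_\theta=\{x\in X:\ \ell_1(x)=\theta\ell_2(x)\}$. This set contains the diagonal, so it is nonempty. For each $\theta\in I$ there is therefore a $\gamma\in\mathbb N$ with
$$\operatorname{dist}(x,X_\theta)\leqslant\gamma|\ell_1(x)-\theta\ell_2(x)|\quad\text{for all }x\in X. \tag{2.3}$$
For fixed $\gamma$, the set of $\theta$ satisfying (2.3) is closed. By Baire's theorem, one $\gamma$ serves for all $\theta$ in an open interval $I'\subset I$.

Put $\rho=\ell_1/\ell_2$. By the density of the values (2.2), there is an $\bar x\in X$ with $\ell_2(\bar x)\neq0$, $\rho(\bar x)\in I'$ and $\mathbb Rv\subset N(A,\bar x_i)$ for all $i$. Since $\ell_2$ does not vanish near $\bar x$, (2.3) and (K1) show that $\bar x$ is regular for $\rho$ on $X$. But each component of $\nabla\rho(\bar x)$ is a multiple of $v$. So $\nabla\rho(\bar x)\in N(X,\bar x)$, and $\bar x$ is critical. This is a contradiction. □

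## 3 Hoffman Sets in Subdifferential Calculus

### 3.1 Operations

Let $\mathcal S(A)$ be the family of finite unions of sets
$$L\big((A^k\times\mathbb R^l)\cap P\big),\qquad k,l\geqslant0,$$
where $P$ is a compact convex polyhedron and $L$ is affine. This family contains all polytopes and their intersections with $A$. It is closed under finite products, intersections and unions, and under affine images.

**Proposition 3.1** *If $A$ is a Hoffman set, then so is every nonempty member of $\mathcal S(A)$. Any finitely many members lying in the same space satisfy (1.1) at each common point.*

*Proof* Put $X=A^k\times\mathbb R^l$. A system $Tx+T'y=b$ on $X$ has a local error bound at each solution. To see this, first correct $x$ using the equation projected along the range of $T'$, and then correct $y$ by linear algebra.

Next consider a system $Gz\leqslant h$ on $X$, with solution set $S$ and $\bar z\in S$. If the local error bound fails, there are $z_j\to\bar z$ in $X$ with
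$$0<r_j:=\|(Gz_j-h)^+\|=o(\operatorname{dist}(z_j,S)).$$
Along a subsequence, each component of $(Gz_j-h)/r_j$ is bounded or tends to $-\infty$. The inequalities of the first kind are active at $\bar z$. So there are $z_j'\in X$ with $\|z_j'-z_j\|=O(r_j)$ at which they hold as equations. The other inequalities hold at $z_j'$ for large $j$. Hence $z_j'\in S$, a contradiction.

By compactness, every solvable system of linear equations now has a global error bound on $X\cap P$. This property passes to affine images. It also passes to finite unions, because on a compact piece without solutions the residual is bounded away from zero. Since $\mathcal S(A)$ is closed under products, its nonempty members are Hoffman sets. Applying the bound to $x_1=\dots=x_p$ on $C_1\times\dots\times C_p$ gives (1.1). □

In particular, the results below for compact sets apply to any closed Hoffman set after intersection with a cube.

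### 3.2 Sets

**Theorem 3.2** *Let $A\subset\mathbb R^n$ be a compact Hoffman set. There are finitely many subspaces $V_1,\dots,V_\nu$ and compact sets $K_i\subset V_i^\perp$ with $\dim_AK_i=0$ that have the following properties. Let $d=\max_i\dim V_i$, and let $A^0$ be the set of points of $A$ near which $A$ coincides with $V_i+K$ for some $i$ and some compact $K\subset K_i$.*

(a) *$A^0$ is open and dense in $A$, and $A\subset\bigcup_i(V_i+K_i)$.*

(b) *$A$ contains a $d$-dimensional simplex, and its topological, Hausdorff, box and Assouad dimensions all equal $d$.*

(c) *If $d\geqslant1$, then $\dim_H(A\setminus A^0)\leqslant d-1$. If $d=0$, then $A^0=A$.*

We prepare the proof with three lemmas. A *weak tangent* of $A$ at $x$ is a Painlevé–Kuratowski limit of sets $(A-x_j)/r_j$, where $x_j\in A$, $x_j\to x$ and $r_j\downarrow0$. Set convergence is sequentially compact and metrizable on closed sets containing the origin [20, Chapter 4]. A diagonal argument shows that the relation "$Y$ is a weak tangent at $x$" is closed in $(x,Y)$. Moreover, if $Y$ is a weak tangent at $x$, then so is $(Y-u)/t$ for all $u\in Y$ and $t>0$.

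**Lemma 3.3** *Let $A$ be closed, and let $\bar x\in A$ be regular for a linear $T:\mathbb R^n\to\mathbb R^d$. Suppose that a neighborhood of $\bar x$ in $A$ has Hausdorff dimension $d$. Then some weak tangent of $A$ at $\bar x$ is a subspace which $T$ maps isomorphically onto $\mathbb R^d$.*

*Proof* Give $\mathbb R^d$ the maximum norm and scale $T$ so that $\|T\|\leqslant1$. By (K1) there is a $\gamma\geqslant1$ with the following lifting property. For $u\in A$ near $\bar x$ and $b$ near $T\bar x$, there is a $u'\in A$ with
$$Tu'=b,\qquad\|u'-u\|\leqslant\gamma\|b-Tu\|. \tag{3.1}$$

We first show that the following statement is false.

$(*)$ There is an $\varepsilon\in(0,1)$ such that, for all $x\in A\cap B(\bar x,\varepsilon)$ and $0<r<\varepsilon$, the set $A\cap B(x,r)$ contains points $p,p'$ with $Tp=Tp'$ and $\|p-p'\|>\varepsilon r$.

Assume $(*)$ and fix an integer $q\geqslant20\gamma/\varepsilon$. We construct a tree whose nodes are pairs $(Q,x)$, where $Q\subset\mathbb R^d$ is a cube, $x\in A$, and $Tx$ is the center of $Q$. The root has $x=\bar x$ and a small side $r_0$. Nodes of generation $j$ have side $r_j=r_0q^{-j}$. If $d=0$, each cube is a point and $r_j$ is just a label.

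Given a node $(Q,x)$ of side $r$, divide $Q$ into $q^d$ equal cubes. Apply $(*)$ with radius $r/2$ to obtain $p,p'$, and choose one subcube containing $Tp$. Lift its center by (3.1), once from $p$ and once from $p'$. This gives two children, which we call twins. Lift the center of every other subcube from $x$.

There are $q^d+1$ children, all within $\gamma r$ of $x$. Hence all descendants lie within $2\gamma r$ of $x$, and the construction stays in the required neighborhood if $r_0$ is small. The subtrees starting at the two twins are at distance at least
$$\frac{\varepsilon r}2-\frac{\gamma r}q-\frac{4\gamma r}q\geqslant\frac{\varepsilon r}4\geqslant\frac rq. \tag{3.2}$$

It follows that the points of generation $j$ are $r_j$-separated. For nodes with different cubes this follows from $\|T\|\leqslant1$. Distinct nodes with the same cube belong to the subtrees of a pair of twins, and (3.2) applies.

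Each infinite branch converges to a point of $A\cap B(\bar x,2\gamma r_0)$. Let $\mu$ be the image of the uniform probability measure on branches. The branches ending in a given ball of radius $r_j$ pass through boundedly many nodes of generation $j$, by the separation just proved. So the ball has measure $O((q^d+1)^{-j})$. The mass distribution principle gives
$$\dim_H\big(A\cap B(\bar x,2\gamma r_0)\big)\geqslant\frac{\log(q^d+1)}{\log q}>d,$$
contrary to the hypothesis.

Since $(*)$ is false, there are $\varepsilon_j\to0$, $x_j\to\bar x$ in $A$ and $s_j\to0$ such that every fiber of $T$ in $A\cap B(x_j,s_j)$ has diameter at most $\varepsilon_js_j$. Let $Y$ be a limit of a subsequence of
$$\frac{A-x_j}{\sqrt{\varepsilon_j}\,s_j}.$$
By (3.1), $T(Y)=\mathbb R^d$. Given $u,u'\in Y$, approximate them in the rescaled sets and lift the first approximation to the fiber of the second. In the rescaled ball of radius $1/\sqrt{\varepsilon_j}$, fibers have diameter at most $\sqrt{\varepsilon_j}$. In the limit we get
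$$\|u-u'\|\leqslant\gamma\|Tu-Tu'\|.$$

Thus $Y=\sigma(\mathbb R^d)$ for a Lipschitz mapping $\sigma$ with $T\circ\sigma=\mathrm{id}$. By Rademacher's theorem $\sigma$ is differentiable at some $b$. As $t\downarrow0$, the sets $(Y-\sigma(b))/t$ converge to the range of $\nabla\sigma(b)$. This subspace has the required properties. □

**Lemma 3.4** *Only finitely many subspaces are weak tangents of a given compact Hoffman set.*

*Proof* Otherwise there are weak tangent subspaces $V_j$ of one dimension which converge to a subspace $V$, with $V_j\ne V$. The system $\pi_V(x-x')=0$ has a global error bound on $A^2$, with some constant $\gamma$. It is invariant under simultaneous translations and dilations of $x$ and $x'$. Therefore the same bound holds on $Y^2$ for every weak tangent $Y$.

Choose a unit vector $u_j\in V_j$ orthogonal to $V_j\cap V$. The bound at $(u_j,0)$ gives $w_j,w_j'\in V_j$ with $w_j-w_j'\in V_j\cap V$ and
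$$1\leqslant\|u_j-(w_j-w_j')\|\leqslant\sqrt2\,\gamma\|\pi_Vu_j\|.$$
The right-hand side tends to zero, a contradiction. □

**Lemma 3.5** *Suppose that a closed set $A$ is contained in $V+K$ near $x\in A$, where $K\subset V^\perp$ is compact and totally disconnected. Let $x$ be regular for a linear $T:\mathbb R^n\to\mathbb R^{\dim V}$ which is injective on $V$. Then $A$ coincides near $x$ with $V+K'$ for a compact $K'\subset K$.*

*Proof* Take $u\in A$ near $x$ and $b$ near $Tx$. Divide the segment from $Tu$ to $b$ into $q$ equal parts and lift successively by (3.1). This gives a chain in $A$ from $u$ to a point $u_q$ with $Tu_q=b$. Its steps are at most $\gamma\|b-Tu\|/q$, so it stays near $x$, and its image under $\pi_V$ is a chain in $K$.

Let $u^*\in A$ be a cluster point of $(u_q)$. Then $\pi_Vu$ and $\pi_Vu^*$ are joined in $K$ by chains with arbitrarily small steps. In a compact set such points lie in the same component. Hence $\pi_Vu^*=\pi_Vu$, while $Tu^*=b$. In the linear coordinates $(T,\pi_V)$, membership in $A$ near $x$ therefore depends only on the second coordinate. □

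*Proof of Theorem 3.2* Let $\mathcal V$ be the finite family of subspaces in Lemma 3.4. For $V\in\mathcal V$ let $A_V$ be the compact set of points at which $V$ is a weak tangent, and put $K_V=\pi_V(A_V)$.

We first check that
$$V^\perp\subset N(A,x)\quad\text{for all }x\in A_V.$$
Let $(A-x_j)/r_j\to V$ with $x_j\to x$, and let $v\in V^\perp$. Nearest points $p_j$ to $v$ in $(A-x_j)/r_j$ tend to $0$, the unique nearest point in $V$. The vector $v-p_j$ is a proximal normal to $A$ at $x_j+r_jp_j$, so $v\in N(A,x)$.

Apply Proposition 2.3 to each vector of an orthonormal basis of $V^\perp$. By (K3) we obtain $\dim_AK_V=0$. In particular, $K_V$ is totally disconnected.

Let $U$ be a nonempty relatively open subset of $A$. Since there are finitely many closed sets $A_V$, we may shrink $U$ so that each of them either contains $U$ or misses it. Proposition 2.2 and Lemma 3.3 give a point $x\in U$, a subspace $V$ with $x\in A_V$, and a linear $T$ which is regular at $x$ and maps $V$ isomorphically onto its target. Then
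$$U\subset A_V\subset V+K_V.$$
By Lemma 3.5, $A$ coincides near $x$ with $V+K$ for a compact $K\subset K_V$.

Let $V_1,\dots,V_\nu$ be the distinct members of $\mathcal V$ that occur in such a local representation, and set $K_i=K_{V_i}$. We have shown that $A^0$ is dense. It is open by definition, and taking closures gives the inclusion in (a).

Each $V_i$ occurs at a point of $A^0$, so $A$ contains a $d$-dimensional simplex. By (a) and (K3), $\dim_AA\leqslant d$. Since topological dimension does not exceed Hausdorff dimension, (b) follows.

Assertion (c) is clear if $d=0$. Otherwise choose a linear $T:\mathbb R^n\to\mathbb R^d$ which is injective on every $V_i$. Let $Z$ be the union of the following sets:

- $V_i+K_i$, where $\dim V_i<d$;
- $(V_i+K_i)\cap(V_j+K_j)$, where $i\ne j$;
- $(V_i+K_i)\cap T^{-1}(\Sigma(A,T))$, where $\dim V_i=d$.

An injective linear mapping sends a set of the second kind into $(V_i\cap V_j)\times K_i\times K_j$. The isomorphism $(T,\pi_{V_i})$ sends a set of the third kind onto $\Sigma(A,T)\times K_i$. By (K3) and Theorem 2.1, $\dim_HZ\leqslant d-1$.

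A point $x\in A\setminus Z$ is regular for $T$ and lies in exactly one of the closed sets $V_i+K_i$, with $\dim V_i=d$. So $A\subset V_i+K_i$ near $x$, and Lemma 3.5 gives $x\in A^0$. □

For instance, a totally disconnected compact set of positive Assouad dimension is never a Hoffman set. This excludes the middle-thirds Cantor set and the sequence $\{0\}\cup\{1/j: j\geqslant 1\}$. The next examples show what remains possible.

**Example 3.6** *The zero-dimensional factor can be uncountable.* Let $t_j=3^{-j^2}$ and
$$K=\Big\{\sum_{j\geqslant1}\xi_jt_j:\ \xi_j\in\{0,1\}\Big\}.$$
Given a nonzero linear $T$ on $\mathbb R^k$, let $c$ and $C$ be the least and greatest nonzero values of $\|T\zeta\|$ on $\{-1,0,1\}^k$. Choose $J$ so that $C\sum_{i>j}t_i\leqslant ct_j/2$ for all $j\geqslant J$.

Write points of $K^k$ as $x=\sum t_j\xi_j$ and $\bar x=\sum t_j\eta_j$, with $\xi_j,\eta_j\in\{0,1\}^k$. If $x$ is near $\bar x$, their first $J$ digits agree. If $Tx\neq T\bar x$, let $j$ be the first index with $T\xi_j\ne T\eta_j$. Then $\|Tx-T\bar x\|\geqslant ct_j/2$. The point
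$$z=\sum_{i<j}t_i\xi_i+\sum_{i\geqslant j}t_i\eta_i\in K^k$$
satisfies $Tz=T\bar x$ and $\|z-x\|\leqslant2\sqrt k\,t_j$. So $K$ is a Hoffman set. By Proposition 3.1, so is $[0,1]^d\times K$ for every $d$.

**Example 3.7** *Small dimension is not sufficient.* Let $E=\{0\}\cup\{t_j:j\geqslant1\}$, where $0<t_{j+1}\leqslant t_j/2$. Then $\dim_AE=0$. We claim that $E$ is a Hoffman set if and only if the set of ratios $t_{j+1}/t_j$ has no positive accumulation point.

Suppose that distinct ratios converge to $\theta>0$. At the corresponding points $(t_j,t_{j+1})$, the equation $x'=\theta x$ has nonzero residual $o(t_j)$. Every other point of $E^2$ is at distance at least $t_{j+1}/2$. So (1.2) fails at the origin.

Conversely, suppose that there is no such accumulation point. Then the quotients $t_i/t_j$ take finitely many values in each compact subset of $(0,\infty)$. Since nonzero points of $E$ are isolated, it is enough to check (1.2) at $\bar x=0$. Any sequence $x_j\to0$ in $E^k$ with $Tx_j\ne0$ has a subsequence of the form
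$$x_j=\sum_\alpha s_{\alpha j}u_\alpha,\qquad s_{\alpha j}>0,\quad s_{\alpha+1,j}/s_{\alpha j}\to0,$$
where the $u_\alpha$ are fixed vectors with disjoint supports. Let $\beta$ be the first index with $Tu_\beta\ne0$. The residual is of exact order $s_{\beta j}$, and the sum over $\alpha<\beta$ is a solution in $E^k$ at distance $O(s_{\beta j})$. This proves (1.2).

**Example 3.8** *A flat piece can have a curved relative boundary.* Let $A=\{(\xi,\eta):0\leqslant\xi\leqslant1,\ 0\leqslant\eta\leqslant\xi^2\}$. Each system in (1.2) consists of linear equations and inequalities $g_i\leqslant0$ with smooth concave $g_i$. Such systems are pseudonormal [4] and hence subregular [2, Proposition 2.7]. So $A$ is a Hoffman set.

**Example 3.9** *Irrational data are essential.* The middle-thirds Cantor set $C$ is not a Hoffman set, but it satisfies (1.2) whenever $T$ and $b\in T(C^k)$ are rational. The proof is the usual argument with carries.

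We may take $T$ and $b$ integral. Let $\delta>0$ be the distance from $T(C^k)$ to the integer vectors outside it. For $x\in C^k$, let $x^{(j)}$ be its truncation after $j$ ternary digits from $\{0,2\}$, and put
$$b_j=3^j(b-Tx^{(j)})\in\mathbb Z^m.$$
If $Tx\ne b$, there is a first $j\geqslant1$ with $b_j\notin T(C^k)$. Since $3^j(x-x^{(j)})\in C^k$, we have $\|Tx-b\|\geqslant3^{-j}\delta$. On the other hand, $b_{j-1}=Ty$ for some $y\in C^k$. Then $x^{(j-1)}+3^{1-j}y$ is a solution within $3^{1-j}\sqrt k$ of $x$.

### 3.3 Mappings

A locally Lipschitz mapping $\varphi$ is *semismooth* [18] if, for all $x$ and $h$, the vectors $Jh'$ have a limit as $t\downarrow0$ and $h'\to h$, where $J$ ranges over the Clarke Jacobian of $\varphi$ at $x+th'$. Restrictions to affine subspaces are again semismooth, by the chain rule for Clarke Jacobians [6, Theorem 2.6.6]. A continuous mapping on a cube is *piecewise affine* if its graph is semilinear.

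**Theorem 3.10** *Let $\varphi:\mathbb R^n\to\mathbb R^m$ be continuous.*

(a) *Suppose that the graph of $\varphi$ is a Hoffman set, and let $Q$ be a compact cube. Then $\varphi$ is Lipschitz on $Q$. Moreover, there are finitely many matrices $J_i$, nonzero vectors $a_l$ and compact sets $E_l\subset\mathbb R$ with $\dim_BE_l=0$, such that $\varphi$ is affine, with linear part among the $J_i$, near every point of*
$$\operatorname{int}Q\setminus\bigcup_l\{x:\ \langle a_l,x\rangle\in E_l\}.$$

(b) *Suppose that $\varphi$ is semismooth. Then its graph is a Hoffman set if and only if $\varphi$ is piecewise affine on every cube.*

*Proof* (a) By Proposition 3.1, the graph $A$ of $\varphi|_Q$ is a compact Hoffman set. The solution set of the equation $x=x'$ on $A^2$ is the diagonal. Its error bound gives
$$\|\varphi(x)-\varphi(x')\|\leqslant\sqrt2\,\gamma\|x-x'\|.$$

Apply Theorem 3.2, keeping only those $V_i$ that occur at points of $A^0$. Since $A$ is locally connected, near such a point it coincides with a single translate of $V_i$. As $A$ is a graph over $Q$, the subspace $V_i$ is the graph of a matrix $J_i$. Hence there are compact sets $K_i'\subset\mathbb R^m$ with $\dim_AK_i'=0$ such that each $x\in Q$ satisfies
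$$\varphi(x)-J_ix\in K_i' \tag{3.3}$$
for some $i$.

If only one index satisfies (3.3) at $x$, that index serves at all nearby points of $Q$. Then $\varphi-J_i$ is locally constant, because $K_i'$ is totally disconnected.

If two indices $i\ne j$ satisfy (3.3), then $(J_i-J_j)x\in K_j'-K_i'$. The latter set has box dimension zero. Choose one nonzero row of $J_i-J_j$ as $a_l$, and the corresponding coordinate projection of $K_j'-K_i'$ as $E_l$.

(b) Sufficiency is Robinson's theorem [19]. For necessity we show, by induction on $n$, that $\varphi$ is locally a selection of finitely many affine mappings. The case $n=0$ is trivial.

Fix $x$ and a unit vector $h$, and let $c$ be the limit in the definition of semismoothness. By (a), $\varphi$ is locally affine at almost every point near $x$, with finitely many linear parts $J_i$. For small $\delta\in(0,1)$, each $J_i$ that occurs in the open convex set
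$$C=\{x+th':\ 0<t<\delta,\ \|h'-h\|<\delta\}$$
must satisfy $J_ih=c$. Since $\varphi$ is locally Lipschitz, it follows that
$$\varphi(y+th)=\varphi(y)+tc\quad\text{whenever }y,\ y+th\in C.$$

Let $H$ be the hyperplane orthogonal to $h$ through $z=x+\delta h/2\in C$. The restriction $\varphi|_H$ is semismooth, and its graph is a Hoffman set. By induction it is a selection of finitely many affine mappings near $z$.

For $y\in C$ near $x$, put $\tau(y)=\delta/2-\langle y-x,h\rangle$. The point $y+\tau(y)h$ lies in $H\cap C$ and is near $z$. Hence
$$\varphi(y)=\varphi(y+\tau(y)h)-\tau(y)c$$
is a selection of finitely many affine mappings on the part of $C$ near $x$. By compactness of the unit sphere, finitely many such sets cover a punctured neighborhood of $x$. This completes the induction.

On a cube, $\varphi$ is therefore a continuous selection of finitely many distinct affine mappings. Choose finitely many hyperplanes containing all points where two of these agree. On each open cell of the resulting subdivision, $\varphi$ equals one of them. Its graph over the cube is thus semilinear. □

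**Example 3.11** *Semismoothness cannot be omitted.* Let $E=\{0\}\cup\{2^{-j}:j\geqslant1\}$. Define $\varphi=0$ outside $[0,1]$ and
$$\varphi(x)=\min\{x-e,\ 2e-x\}\quad\text{for }x\in[e,2e],\ e\in E.$$
Over every compact interval the graph of $\varphi$ belongs to $\mathcal S(E)$. By Example 3.7 and Proposition 3.1, the graph of $\varphi$ is a Hoffman set. But $\varphi$ has infinitely many affine pieces near the origin.

**A remark on second-order calculus** Second-order rules, such as [15, Proposition 3.14], impose calmness conditions on systems that involve the graph of $\partial g$, where $g$ is proper, convex and lower semicontinuous. The linear isomorphism $(x,v)\mapsto(x+v,x)$ takes this graph onto the graph of the proximal mapping of $g$, so Theorem 3.10 applies. If the graph of $\partial g$ is a Hoffman set, the proximal mapping is locally affine outside a closed set of Hausdorff dimension at most $n-1$, with finitely many linear parts on each bounded set. If the proximal mapping is semismooth, then the graph of $\partial g$ is a Hoffman set exactly when it is locally semilinear.

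## References

1. Behling, R., Iusem, A.: The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. **137**, 155–165 (2013)
2. Benko, M., Červinka, M., Hoheisel, T.: Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs. arXiv:1906.08337
3. Benko, M., Mehlitz, P.: Calmness and calculus: two basic patterns. arXiv:2008.07114
4. Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. J. Optim. Theory Appl. **114**, 287–343 (2002)
5. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
7. David, G.: Hausdorff dimension of uniformly non flat sets with topology. Publ. Mat. **48**, 187–225 (2004)
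8. Edgar, G.A., Miller, C.: Borel subrings of the reals. Proc. Amer. Math. Soc. **131**, 1121–1129 (2003)
9. Fornasiero, A., Hieronymi, P., Walsberg, E.: How to avoid a compact set. Adv. Math. **317**, 758–785 (2017)
10. Fraser, J.M.: Assouad Dimension and Fractal Geometry. Cambridge University Press (2020)
11. Furstenberg, H.: Ergodic fractal measures and dimension conservation. Ergodic Theory Dynam. Systems **28**, 405–422 (2008)
12. Hieronymi, P., Miller, C.: Metric dimensions and tameness in expansions of the real field. Trans. Amer. Math. Soc. **373**, 849–874 (2020)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
14. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
15. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
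16. Klee, V.: Some characterizations of convex polyhedra. Acta Math. **102**, 79–107 (1959)
17. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
18. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
19. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Programming Stud. **14**, 206–214 (1981)
20. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
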